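\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}

\title{Capital Injections with Fixed Costs and Irreversible Ruin:\\ A Log-Convexity Criterion for Threshold Policies in L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor draws dividends from a firm and can recapitalise it at a fixed plus proportional cost. Liquidity is driven by an arithmetic or geometric L\'evy process with finite mean. Ruin cannot be undone, so capital must be injected before a fatal loss arrives. We determine exactly which L\'evy processes always admit a threshold solution: inject up to $S$ when the state is in $[0,s]$ and pay out the excess over $b$, with never injecting and immediate exit as degenerate cases. On an infinite horizon, such a policy is optimal for all discount rates, costs and concave Lipschitz profits under which liquidity is costly to hold if and only if the tail of the downward jumps is log-convex. In the geometric case the tail carries an exponential weight. No shape condition on the upward jumps is needed. For jump-diffusions with a Brownian part and finite jump activity, we prove that a threshold policy is also a saddle point strategy in a zero-sum game of impulse control and stopping. In that game the adversary can buy the investor out at a concave price and can distort the dynamics within a compact family of models with log-convex tails.
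\end{abstract}

\section{Introduction}

An investor who pays a fixed fee for each capital injection would like to inject rarely. If liquidity moves continuously, the investor can wait until it is exhausted. If a single loss can destroy the firm, capital may have to be supplied while the firm is still solvent. Mguni \cite{Mg} asked when and how much to inject in this situation, and when to exit. He formulated the question as a game of impulse control and stopping for a jump-diffusion, with a convex risk measure, and proved verification theorems. In his applications the threshold form of the solution is an ansatz.

We study when a threshold form is correct, in a one-dimensional, infinite-horizon version of the problem with dividends. The answer depends only on the downward jumps: the threshold form holds for all admissible data exactly when their tail is log-convex. It therefore always holds in the Kou, variance gamma, CGMY and normal inverse Gaussian models, and it fails for some data in Merton's model.

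\subsection*{Theoretical Background}

The standard route to an $(s,S)$ policy is Scarf's $K$-concavity \cite{Sc}. It works because a translate of a $K$-concave function is $K$-concave. Ruin breaks this argument. The value is zero on the negative half-line and jumps or bends upwards at the origin, and a downward jump carries this defect to every solvent state.

We show that $K$-concavity nevertheless survives on the solvent region. As in Korevaar's concavity maximum principle \cite{Ko}, we consider three points at which it fails by the largest amount. Upward jumps cannot increase the failure. The equation at two of the three points forces the contribution of the downward jumps to be increasing. Log-convexity then makes that contribution concave, and this is incompatible with the equation at the third point.

\subsection*{Organisation}

Section \ref{s2} describes the investment problem and Section \ref{s3} reviews earlier work. Section \ref{s4} describes the game and Section \ref{s5} states the results. Section \ref{s6} solves the game. Section \ref{s7} proves the criterion for general L\'evy processes. Section \ref{s8} gives examples. The Appendix constructs a solution of the quasi-variational inequality.

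\section{Investment Problem}\label{s2}

\subsubsection*{Description of The Problem}

Let $Z$ be a L\'evy process relative to a right-continuous filtration, with L\'evy measure $\nu$. Fix $\beta\ge0$. In state $x$ the firm's liquidity is
\[
\ell(x)=(e^{\beta x}-1)/\beta\quad(\beta>0),\qquad \ell(x)=x\quad(\beta=0).
\]
For $\beta=0$ uncontrolled liquidity is a L\'evy process. For $\beta=1$ it is the excess of a geometric L\'evy process over a unit liability. We assume throughout that
\begin{equation}\label{mom}
\int_{|z|>1}|\ell(z)|\,\nu(dz)<\infty .
\end{equation}
Since $\ell(x+z)=\ell(x)+\ell'(x)\ell(z)$, the generator of $Z$ maps $\ell$ to $m(1+\beta\ell)$ for a constant $m$.

\begin{definition}
A \emph{policy} $\pi$ from $x\ge0$ consists of the following.
\begin{itemize}
\item Injection times $\tau_j\to\infty$, which are stopping times and strictly increasing while finite, and $\mathcal F_{\tau_j}$-measurable sizes $\xi_j>0$.
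\item An adapted, non-decreasing, right-continuous payout process $D$, with $D_{0-}=0$ and no jump at any $\tau_j$.
\item A stopping time $\zeta$, at and after which there is no injection or payout.
\end{itemize}
The states after and before the investor's action at time $t$ are
\[
X_t=x+Z_t+\sum_{\tau_j\le t}\xi_j-D_t,\qquad \hat X_t=X_{t-}+\Delta Z_t,\qquad \hat X_0=x .
\]
We require $\hat X_t\ge0$ and $X_t\ge0$ for all $t<\zeta$.
\end{definition}

Thus $\zeta$ is the time of ruin or of voluntary exit, and a jump below zero cannot be repaired. The $j$th injection supplies liquidity $\iota_j=\ell(X_{\tau_j})-\ell(\hat X_{\tau_j})$. The cumulative dividend $\D$ has continuous part $\int\ell'(X)\,dD^c$ and jumps by $\ell(\hat X_t)-\ell(X_t)$ when $D$ jumps. The investor maximises
\[
J(x;\pi)=\E\Big[\int_0^\zeta e^{-\delta t}f(\ell(X_t))\,dt+\int_{[0,\zeta)}e^{-\delta t}d\D_t-\sum_je^{-\delta\tau_j}(K+k\iota_j)+e^{-\delta\zeta}\ell(X_\zeta)^+\Big].
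\]
Terms discounted from an infinite time are zero. The \emph{outlays} are the injection costs and the negative part of the running term. If their expected discounted total is infinite, we put $J=-\infty$.

The data $(\delta,f,K,k)$ are \emph{admissible} if $\delta>0$, $K>0$, $k\ge1$, $f$ is concave and Lipschitz on $[0,\infty)$, and
\begin{equation}\label{carry}
\delta-\beta m>\max\{0,f'(0+)\}.
\end{equation}
Condition \eqref{carry} says that liquidity is costly to hold.

\begin{definition}\label{band}
A \emph{threshold policy} is one of the following.
\begin{enumerate}
\item[(i)] Exit at time zero.
\item[(ii)] For some $b\ge0$, pay out the least amount that keeps $X\le b$, never inject, and continue until ruin.
\item[(iii)] For some $0\le s<S\le b$, pay out as in (ii), move the state to $S$ whenever $\hat X\in[0,s]$, and continue until ruin.
\end{enumerate}
\end{definition}

\begin{definition}
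Let $\nu^-$ be the image of $\nu|_{(-\infty,0)}$ under $z\mapsto-z$. The \emph{loss tail} of $\nu$ is
\[
N(u)=\int_{(u,\infty)}e^{-\beta v}\,\nu^-(dv),\qquad u>0 .
\]
It is \emph{log-convex} if $N\equiv0$, or if $N>0$ and $\log N$ is convex on $(0,\infty)$.
\end{definition}

\section{Current Literature}\label{s3}

For diffusions, dividend problems with a fixed cost of injection were solved by Paulsen \cite{Pa} and by D\'ecamps, Mariotti, Rochet and Villeneuve \cite{DMRV}. Capital is then raised only when liquidity reaches zero. For jump processes without ruin, $(s,S)$ policies were obtained in \cite{BLS,Ya}, and \cite{LaR} gives a verification theorem for control bands.

The use of log-convexity comes from de Finetti's dividend problem for processes without upward jumps. A dividend barrier need not be optimal there \cite{AM}. It is optimal if the L\'evy density is completely monotone \cite{Lo} or log-convex \cite{KRS}, and more generally if the tail is log-convex \cite{LoR}. The recent paper \cite{TB} adds optional injections. Under a log-convex tail, and again without upward jumps, it shows that a dividend barrier or a three-barrier strategy is optimal. Noba \cite{No} allows two-sided jumps when every deficit must be covered at a proportional cost, so that ruin never occurs. Injections by reflection before ruin are studied on a finite horizon in \cite{XXZ}, under a regularity assumption on the intervention band.

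Games between an impulse controller and a stopper are treated by verification in \cite{Mg,CD} and by viscosity methods in \cite{Mg2}. Campi and De Santis \cite{CD} find threshold equilibria in a Brownian example.

\subsection*{Contributions}

We prove the optimality of an $(s,S)$ injection rule when injections carry a fixed cost, ruin is irreversible and jumps go in both directions. We also prove that the condition on the jumps cannot be weakened. To our knowledge neither statement has appeared before. The argument does not use scale functions, which is why it extends to a stopper and to model ambiguity.

We do not treat the finite horizon, the separate wealth process or the non-zero-sum game of \cite{Mg}. Dividends carry no fixed cost in our model.

\section{Description of The Game}\label{s4}

\subsection*{The Dynamics}

Player I is the investor. Player II chooses a model for the dynamics and a time at which to buy the investor out.

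\medskip\noindent\textbf{Standing Assumptions for the Game}
\begin{enumerate}
\item[A.1.] $Z$ is the sum of a drift, a Brownian motion with volatility $\sigma>0$ and a compound Poisson process.
\item[A.2.] $\Theta$ is a compact metric space. Each $\theta\in\Theta$ has a drift $\mu_\theta$ and a penalty rate $\chi_\theta$, both continuous in $\theta$, and a jump measure $\nu_\theta=\eta_\theta\nu$. The function $\eta_\theta(z)$ is positive, bounded, Borel, and continuous in $\theta$.
\item[A.3.] For each $\theta$, the loss tail of $\nu_\theta$ is log-convex, and the data are admissible with $m$ replaced by $m_\theta=\mu_\theta+\beta\sigma^2/2+\int\ell\,d\nu_\theta$.
\item[A.4.] The buy-out price $G\in C^2([0,\infty))$ is concave, $G(0)>0$ and $1\le G'\le k$. We also allow $G\equiv\infty$, meaning that Player II never stops.
\end{enumerate}

A predictable $\Theta$-valued process $(\theta_t)$ defines, by Girsanov's theorem, an equivalent measure on each $\mathcal F_t$. Under it, $Z$ has drift $\mu_{\theta_t}$ and jump intensity $\nu_{\theta_t}$. We write $\E^\theta$ for the expectation. Expected receipts and outlays on $[0,\infty)$ are the increasing limits of those on $[0,t]$. If Player II stops at the stopping time $\rho$, Player I receives
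\begin{align*}
J(x;\pi,\theta,\rho)=\E^\theta\Big[&\int_0^{\zeta\wedge\rho}e^{-\delta t}\big(f(\ell(X_t))+\chi_{\theta_t}\big)dt+\int_{[0,\zeta\wedge\rho]}e^{-\delta t}d\D_t-\sum_{\tau_j\le\rho}e^{-\delta\tau_j}(K+k\iota_j)\\
&+e^{-\delta\zeta}\ell(X_\zeta)^+1_{\{\zeta\le\rho\}}+e^{-\delta\rho}G(\ell(X_\rho))1_{\{\rho<\zeta\}}\Big].
\end{align*}
Player II minimises $J$. The minimisation over $\theta$ is the penalised worst case that represents a convex risk measure \cite{FS}.

\subsection*{Notation}

Put $\kappa=k-1$ and $g=G\circ\ell-\ell$. For $p\ge1$ and $x\ge0$ let
\begin{align*}
c_{p,\theta}(x)&=f(\ell(x))+\chi_\theta+pm_\theta-p(\delta-\beta m_\theta)\ell(x),\\
I_\theta W(x)&=\int\big(W(x+z)-W(x)\big)\nu_\theta(dz),\\
\Hh_pW(x)&=\min_{\theta}\big\{\mu_\theta W'(x)+I_\theta W(x)-\delta W(x)+c_{p,\theta}(x)\big\},\\
\M w(x)&=\sup_{y\ge x}\big\{w(y)-\kappa(\ell(y)-\ell(x))\big\}-K .
\end{align*}
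By \eqref{carry}, $c_{p,\theta}$ is a decreasing concave function of $\ell$ and tends to $-\infty$, uniformly in $\theta$. For $x<z<y$, the weight $\lambda\in(0,1)$ is defined by
\[
\ell(z)=\lambda\ell(x)+(1-\lambda)\ell(y).
\]
It does not change when the three points are translated by the same amount.

\section{Statement of Main Results}\label{s5}

\begin{theorem}\label{main}
Let $\beta\ge0$ and let $Z$ be any L\'evy process satisfying \eqref{mom}. For the problem of Section \ref{s2}, the following are equivalent.
\begin{enumerate}
\item[(a)] The loss tail $N$ is log-convex.
\item[(b)] For all admissible data, there is one threshold policy that is optimal from every $x\ge0$.
\item[(c)] The same holds for all admissible data with $f$ affine.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{game}
Assume \eqref{mom} and A.1--A.4. There are a function $V\in C^1([0,\infty))$, a threshold policy $\hat\pi$ and a Borel map $\hat\theta:\R\to\Theta$ such that
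\[
J\big(x;\pi,\hat\theta(X_-),\hat\rho\big)\le V(x)\le J(x;\hat\pi,\theta,\rho)
\]
for all $x\ge0$ and all $\pi,\theta,\rho$. Here $\hat\rho$ is the first entry time of $X$ into $\{V=G\circ\ell\}$. The value is $K$-concave in liquidity:
\begin{equation}\label{Kc}
V(z)\ge\lambda V(x)+(1-\lambda)(V(y)-K),\qquad 0\le x<z<y .
\end{equation}
If $G'\equiv1$, the set $\{V=G\circ\ell\}$ is empty or a half-line, so Player II also stops at a threshold.
\end{theorem}

Under log-convexity this also settles the timing of exit in our model: it is optimal either to leave at once or never to leave voluntarily.

\section{The Game of Impulse Control and Stopping}\label{s6}

Assumptions A.1--A.4 hold in this section. The proof of Theorem \ref{game} needs several preliminary results. The first is proved in the Appendix.

\begin{lemma}\label{qvi}
There is a function $w:\R\to[0,\infty)$ with $w=-\ell$ on $(-\infty,0)$, whose restriction to $[0,\infty)$ has a Lipschitz derivative, is eventually constant, and satisfies:
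\begin{enumerate}
\item[(i)] $w'\ge0$, $\M w\le w\le g$ and $w(0)=(\M w(0))^+$;
\item[(ii)] $\frac12\sigma^2w''+\Hh_1w\le0$ a.e.\ on $\{w<g\}$;
\item[(iii)] $\frac12\sigma^2w''+\Hh_1w\ge0$ a.e.\ on $\{w'>0,\ w>\M w\}$.
\end{enumerate}
\end{lemma}

Put $V=w+\ell$, so that $V=0$ on $(-\infty,0)$. Let $b$ be the least maximiser of $w$ on $[0,\infty)$. If $W=V-p\ell$ and $\mathcal L_\theta$ is the generator in model $\theta$, then
\begin{equation}\label{same}
\tfrac12\sigma^2W''+\Hh_pW=\min_\theta\{\mathcal L_\theta V-\delta V+f\circ\ell+\chi_\theta\},
\end{equation}
which does not depend on $p$. By A.3 the measure $\nu^-$ has no atoms. So $I_\theta W(x)$ is continuous on $\Theta\times[0,\infty)$ by dominated convergence, and $\Hh_pW$ is continuous.

\begin{lemma}\label{point}
Let $p\ge1$, $W=V-p\ell$ and $v>0$.
\begin{enumerate}
\item[(a)] If $w(v)<g(v)$, $W'(v)=0$ and $W\ge W(v)$ just to the right of $v$, then $\Hh_pW(v)\le0$.
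\item[(b)] If $p>1$, $w(v)>\M w(v)$ and $W$ has a local maximum at $v$, then $\Hh_pW(v)\ge0$.
\item[(c)] If $b>0$, then $\Hh_1w(b)\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, Lemma \ref{qvi}(ii) would make $W$ strictly concave near $v$. In (b) we have $w'(v)=(p-1)\ell'(v)>0$, so a failure would make $W$ strictly convex near $v$. Both are impossible.

For (c), note that $w>\M w$ near $b$. If $\Hh_1w(b)<0$, then near $b$ we have $w''>0$ a.e.\ on $\{w'>0\}$, while $w''=0$ a.e.\ on $\{w'=0\}$. So $w'$ is non-decreasing near $b$. As $w'(b)=0$, $w$ is constant just to the left of $b$, contrary to the definition of $b$.
\end{proof}

The next lemma isolates the use of log-convexity. Fix $\theta$, let $N$ be the loss tail of $\nu_\theta$, and let $\psi=-N'$ (right derivative).

\begin{lemma}\label{shape}
Let $p\ge1$ and $x>0$. Let $\phi=-p\ell$ on $(-\infty,0)$. On $[0,\infty)$ let $\phi$ be non-negative, non-decreasing and Lipschitz, with $\phi=h$ on $[x,\infty)$. Put
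\[
B(v)=\int\big(\phi(v-u)-h\big)\,\nu_\theta^-(du).
\]
Then $B$ is locally absolutely continuous on $(0,\infty)$, with a.e.\ derivative
\begin{equation}\label{dB}
\frac{dB}{d\ell}(v)=\phi(0)\psi(v)+\int_0^{v\wedge x}e^{-\beta a}\phi'(a)\psi(v-a)\,da-pN(v).
\end{equation}
The positive part of the right side is non-increasing on $(x,\infty)$. If $x<z<y$ and $B(y)>B(z)$, then $\lambda B(x)+(1-\lambda)B(y)\le B(z)$.
\end{lemma}

\begin{proof}
We may assume $N>0$. Let $\alpha$ be the measure on $[0,x]$ with an atom $\phi(0)$ at $0$ and density $\phi'$. By Fubini's theorem,
\[
B(v)=-\int\nu^-_\theta\big(((v-a)^+,\infty)\big)\,\alpha(da)-p\int_{(v,\infty)}\ell(v-u)\,\nu_\theta^-(du).
\]
Since $\nu_\theta^-(du)=e^{\beta u}\psi(u)\,du$, differentiation gives \eqref{dB}. For $0\le a\le x<v$, write
\[
\frac{\psi(v-a)}{N(v)}=\frac{\psi(v-a)}{N(v-a)}\cdot\frac{N(v-a)}{N(v)} .
\]
Both factors are non-increasing in $v$, by log-convexity. So on $(x,\infty)$ the right side of \eqref{dB} is $N$ times a non-increasing function, and its positive part is non-increasing.

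It follows that $\tilde B(v)=B(x)+\int_x^v(B')^+$ is concave in $\ell$ and dominates $B$ on $[x,\infty)$. If $B(y)>B(z)$, then \eqref{dB} is positive somewhere in $(z,y)$, and hence on all of $(x,z]$. Therefore $\tilde B=B$ on $[x,z]$, and the last claim follows.
\end{proof}

\begin{proposition}\label{Kconc}
$V$ satisfies \eqref{Kc}.
\end{proposition}

\begin{proof}
For $0\le x<z<y$ put
\[
\Phi(x,z,y)=\lambda w(x)+(1-\lambda)(w(y)-K)-w(z).
\]
Adding a multiple of $\ell$ to $w$ does not change $\Phi$. Suppose that $d=\sup\Phi>0$.

\emph{Step 1: an extremal triple.} If $\Phi>0$, then $w(y)-K>w(z)\ge w(x)$. Hence $z<b$, and replacing $y$ by $y\wedge b$ does not decrease $\Phi$. Now $\Phi$ extends continuously to the compact set
\[
\{0\le x\le z\le y\le b:\ w(y)-w(z)\ge K\},
\]
and it vanishes when $x=z$. So $d$ is attained at some $x<z<y$. Put
\[
p=1+\frac{w(y)-K-w(x)}{\ell(y)-\ell(x)}>1,\qquad W=V-p\ell,\qquad h=W(x).
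\]
Then $W(y)=h+K$ and $W(z)=h-d$. Varying one point at a time in $\Phi\le d$ gives
\begin{equation}\label{ext}
W\le h\ \text{ on }[0,z],\qquad W\ge h-d\ \text{ on }[x,y],\qquad W\le h+K\ \text{ on }[0,\infty).
\end{equation}

\emph{Step 2: the obstacles.} For $v\ge0$,
\[
\M w(v)-w(v)=\max_{v'\ge v}\big\{W(v')-W(v)-K-(k-p)(\ell(v')-\ell(v))\big\}.
\]
This is non-positive, so the choice $(v,v')=(z,y)$ shows that $p<k$. By \eqref{ext}, the expression in braces is then negative for every $v'\ge v$ when $v=x$ or $v=y$. Thus $w>\M w$ at $x$ and at $y$. In particular, if $x=0$ then $h=w(0)=0$.

The function $G\circ\ell-p\ell$ is concave in $\ell$ and is at least $h$ at $x$ and $y$. It is therefore at least $h$ at $z$, and $w(z)<g(z)$.

By Lemma \ref{point}(a), $\Hh_pW(z)\le0$. Fix a minimising $\theta$ at $z$. Write $c=c_{p,\theta}$, and let $I^+$ and $I^-$ be the parts of $I_\theta W$ due to upward and downward jumps. Lemma \ref{point} gives
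\begin{align}
I^+(z)+I^-(z)+c(z)&\le\delta(h-d),\label{ez}\\
I^+(y)+I^-(y)+c(y)&\ge\delta(h+K),\label{ey}\\
I^+(x)+I^-(x)+c(x)&\ge\delta h\qquad\text{if }x>0.\label{ex}
\end{align}

\emph{Step 3: upward jumps.} Translation preserves $\lambda$, so
\begin{equation}\label{up2}
\lambda I^+(x)+(1-\lambda)I^+(y)-I^+(z)=\int_{t>0}\big(\Phi(x+t,z+t,y+t)-d\big)\nu_\theta(dt)\le0 .
\end{equation}
For $t>0$ we have $W(y+t)-K\le W(x)$ by \eqref{ext}. Hence
\[
W(y+t)-K-W(z+t)\le\Phi(x,z+t,y+t)\le d=W(y)-K-W(z).
\]
Integrating in $t$ gives
\begin{equation}\label{up1}
I^+(y)\le I^+(z).
\end{equation}

\emph{Step 4: downward jumps.} Let $\phi=W=-p\ell$ on $(-\infty,0)$ and $\phi(v)=\max_{[0,v\wedge x]}W$ for $v\ge0$. Then $\phi(0)=w(0)\ge0$ and $\phi=h$ on $[x,\infty)$. By \eqref{ext}, $W\le\phi$ on $(-\infty,x]$ and $W\le\phi+K$ on $\R$.

If $0\le v'<v\le z$, then $W(v')\le W(y)-K$, so $W(v')-W(v)\le\Phi(v',v,y)\le d$. Hence $W\ge\phi-d$ on $(-\infty,z]$. With $B$ defined as in Lemma \ref{shape}, these three comparisons give
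\begin{equation}\label{down}
I^-(x)\le B(x),\qquad I^-(y)\le B(y),\qquad I^-(z)\ge B(z).
\end{equation}
Subtract \eqref{ez} from \eqref{ey}. Using \eqref{up1}, \eqref{down} and the fact that $c$ decreases, we obtain
\[
B(y)-B(z)\ge\delta(K+d)>0 .
\]
If $x=0$, then $h=0$ and $\phi$ is non-increasing on $\R$. So is $B$, which is a contradiction. Thus $x>0$, and Lemma \ref{shape} with \eqref{down} gives
\begin{equation}\label{down2}
\lambda I^-(x)+(1-\lambda)I^-(y)-I^-(z)\le0 .
\end{equation}

Finally, add $\lambda$ times \eqref{ex} to $(1-\lambda)$ times \eqref{ey} and subtract \eqref{ez}. The left side is non-positive by \eqref{up2}, \eqref{down2} and the concavity of $c$. The right side is $\delta(d+(1-\lambda)K)>0$. This contradiction proves the proposition.
\end{proof}

\begin{proposition}\label{regions}
Let $\mathcal I=\{x\ge0:w(x)=\M w(x)\}$.
\begin{enumerate}
\item[(a)] Either $\mathcal I$ is empty and $w(0)=0$, or $\mathcal I=[0,s]$ and there is $S\in(s,b]$ with
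\[
w(x)=w(S)-\kappa(\ell(S)-\ell(x))-K,\qquad 0\le x\le s .
\]
\item[(b)] $w'>0$ on $(0,b)\setminus\mathcal I$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\mathcal I$ is empty, $w(0)=0$ by Lemma \ref{qvi}(i). Otherwise put $U=w-\kappa\ell$, take $z\in\mathcal I$, and let $y$ maximise $U$ on $[z,\infty)$. Then $U(y)=U(z)+K$. For $0\le x<z$, \eqref{Kc} gives $U(x)\le U(z)$, and $w\ge\M w$ gives $U(x)\ge U(z)$. So $y$ maximises $U$ on $[0,\infty)$, $U=U(y)-K$ on $[0,z]$, and $[0,z]\subset\mathcal I$. The set $\mathcal I$ is closed and contained in $[0,b)$, so it is an interval $[0,s]$. Take for $S$ the least maximiser of $U$ on $[0,\infty)$.

(b) Suppose that $z\in(0,b)\setminus\mathcal I$ and $w'(z)=0$. Put $h=w(z)<w(b)$. If $w(z)=g(z)$, then $g'(z)=0$. Since $g$ is non-decreasing and concave in $\ell$, it would equal $h$ on $[z,\infty)$, contrary to $w(b)\le g(b)$. So $w(z)<g(z)$. By Lemma \ref{point}(a) and (c), there is $\theta$ such that, with $c=c_{1,\theta}$,
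\begin{equation}\label{flat}
I_\theta w(z)+c(z)\le\delta h<\delta w(b)\le I_\theta w(b)+c(b).
\end{equation}

Let $x=\min\{v\ge0:w(v)=h\}$. Then $x\notin\mathcal I$: an optimal target from $x$ would lie beyond $z$, and would give $\M w(z)\ge\M w(x)=h$. Let $\phi(v)=w(v\wedge x)$ and define $B$ as in Lemma \ref{shape}, with $p=1$. As $w$ is non-decreasing on $[0,\infty)$, we have $I_\theta w(z)\ge B(z)$ and $I_\theta w(b)\le B(b)$. Hence
\[
(B+c)(b)>(B+c)(z).
\]
If $x=0$, then $h=0$ and $B+c$ is non-increasing, a contradiction. So $x>0$.

At some point of $(z,b)$ the derivative $d(B+c)/d\ell$ takes a value $\varepsilon>0$. The derivative $dc/d\ell$ is negative and non-increasing, so Lemma \ref{shape} gives $d(B+c)/d\ell\ge\varepsilon$ between $x$ and that point. In \eqref{dB}, the first term is non-increasing and the last is continuous. The middle term is also continuous, being a convolution of a bounded function with an integrable one. So the derivative is still positive on some interval $(x_0,x)$ with $x_0>0$. Shrinking this interval, we may assume that $w>\M w$ on it.

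Thus $B+c$ is non-decreasing on $(x_0,z]$. So is $v\mapsto\int w(v+t)\nu_\theta(dt)+c(v)$, because the upward jumps contribute a non-decreasing function. With \eqref{flat}, this yields
\[
\Hh_1w(v)\le\mu_\theta w'(v)+(\delta+\nu_\theta(\R))(h-w(v)),\qquad x_0<v<x .
\]
Put $r=w'+h-w\ge0$ on $(x_0,x]$. Lemma \ref{qvi}(iii), and $w''=0$ a.e.\ on $\{w'=0\}$, give $-r'\le Cr$ a.e.\ for a constant $C$. Since $r(x)=0$, Gronwall's inequality gives $r=0$. Then $w=h$ on $(x_0,x)$, contrary to the definition of $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{game}]
If $b=0$, then $w$ is constant on $[0,\infty)$ and $w(0)=(w(0)-K)^+$, so $V=\ell$ there. In this case let $\hat\pi$ be immediate exit, which earns $V$. If $b>0$, let $\hat\pi$ be of type (ii) when $\mathcal I$ is empty and of type (iii) otherwise, with the thresholds of Proposition \ref{regions}. Let $\hat\theta$ be a Borel selection of minimisers in $\Hh_1w$, extended by a constant to $(-\infty,0)$.

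For any $\pi,\theta,\rho$ and $t\le\zeta\wedge\rho$, put
\[
Y_t=e^{-\delta t}V(X_t)+\int_0^te^{-\delta r}\big(f(\ell(X_r))+\chi_{\theta_r}\big)dr+\int_{[0,t]}e^{-\delta r}d\D_r-\sum_{\tau_j\le t}e^{-\delta\tau_j}(K+k\iota_j).
\]
Since $\sigma>0$, $X$ spends zero time in any Lebesgue null set. Apply It\^o's formula to an extension of $V|_{[0,\infty)}$ with locally Lipschitz derivative, and compensate the terminal jump into $(-\infty,0)$ separately. The inequalities $w'\ge0$ and $w\ge\M w$ show that payouts and injections do not increase $Y$. Hence
\begin{equation}\label{ito}
Y_t\le V(x)+\int_0^te^{-\delta r}\big(\mathcal L_{\theta_r}V-\delta V+f\circ\ell+\chi_{\theta_r}\big)(X_r)\,dr+M_t ,
\end{equation}
where $M$ is a local martingale under the measure chosen by Player II.

Suppose that Player II uses $(\hat\theta,\hat\rho)$. The integrand is non-positive by Lemma \ref{qvi}(ii) and \eqref{same}. We may assume that the expected outlays are finite. As $V\ge0$, the stopped process $M$ then has an integrable lower bound and is a supermartingale. Since $V\ge\ell^+$, and $V=G\circ\ell$ at $\hat\rho$, we obtain $J\le V(x)$.

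Suppose that $b>0$ and Player I uses $\hat\pi$. Then \eqref{ito} is an equality, by Proposition \ref{regions}(a) and because $w'=0$ on $[b,\infty)$. The integrand is non-negative by Proposition \ref{regions}(b) and Lemma \ref{qvi}(iii). The state is bounded before $\zeta$, so $M$ is a martingale by \eqref{mom}. The expected discounted number of injections is finite, because $S>s$ and the drifts and jump intensities are bounded. Finally, $V(X_\zeta)=0=\ell(X_\zeta)^+$ and $V\le G\circ\ell$. Letting $t\to\infty$ gives $J\ge V(x)$.

Inequality \eqref{Kc} is Proposition \ref{Kconc}. If $G'\equiv1$, then $g$ is constant, so $\{w=g\}$ is empty or equal to $[b,\infty)$.
\end{proof}

\section{The Investment Problem for General L\'evy Processes}\label{s7}

We now prove Theorem \ref{main}. There is one model, no penalty and no stopper, and we write $c_p$ for $c_{p,\theta}$. The implication (b)$\Rightarrow$(c) is immediate.

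Consider a policy with finite expected outlays under which $X$ is bounded before $\zeta$. It\^o's formula for $e^{-\delta t}\ell(X_t)$ gives
\begin{equation}\label{id1}
J(x;\pi)-\ell(x)=\E\Big[\int_0^\zeta e^{-\delta t}c_1(X_t)\,dt-\sum_je^{-\delta\tau_j}(K+\kappa\iota_j)+e^{-\delta\zeta}\ell(X_\zeta)^-\Big].
\end{equation}
For $A\ge0$ put
\[
B_A(x)=\int_{(x,\infty)}\big(-\ell(x-u)-A\big)\,\nu^-(du).
\]
Let $A>0$. Using $k(\ell+A)$ in place of $\ell$, and compensating the jump that causes ruin, we also obtain
\begin{align}
J(x;\pi)-k(\ell(x)+A)=\E\Big[&\int_0^\zeta e^{-\delta t}(c_k-\delta kA+kB_A)(X_t)\,dt-\kappa\int_{[0,\zeta)} e^{-\delta t}d\D_t\nonumber\\
&-K\sum_je^{-\delta\tau_j}-e^{-\delta\zeta}\big(kA+\kappa\ell(X_\zeta)\big)1_{\{X_\zeta\ge0\}}\Big].\label{id2}
\end{align}

\subsection*{Sufficiency}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
\emph{Step 1: approximation.} Define a finite measure $\nu_n$ by deleting the jumps in $(0,1/n]$ and, if $N>0$, replacing $\log N$ on $(0,1/n)$ by its right tangent at $1/n$. The new loss tail is log-convex. The replacement lowers both $N$ and $-N'/N$, so $\nu_n\le\nu$.

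On an extension of the probability space, thin the jumps of $Z$ to intensity $\nu_n$ and subtract from $Z$ the compensated sum of the deleted jumps. Then add an independent Brownian motion with volatility $1/n$, and call the result $Z^n$. Along a subsequence, $Z^n\to Z$ locally uniformly a.s. The corresponding constants $m_n$ tend to $m$, so Section \ref{s6} applies to $Z^n$ for large $n$.

Write $w_n,c_1^n,s_n,S_n,b_n$ for the resulting objects. If the optimal policy never injects, put $s_n=S_n=0$. Any discounted deficit at ruin is bounded by the integrable variable
\[
\Xi=1+\sum_te^{-\delta t}|\ell(\Delta Z_t)|1_{\{\Delta Z_t<-1\}} .
\]
So the $w_n$ are uniformly bounded on $[0,\infty)$, by \eqref{id1}. If $b_n>0$, Lemma \ref{point}(c) gives
\begin{equation}\label{atb}
\delta w_n(b_n)\le c^n_1(b_n)+\int_{(b_n,\infty)}\big(-\ell(b_n-u)-w_n(b_n)\big)\nu_n^-(du).
\end{equation}
Hence the $b_n$ are bounded. Passing to a subsequence, we assume that $(s_n,S_n,b_n)\to(s,S,b)$, $w_n(0)\to\alpha$ and $w_n(b_n)\to\gamma$, and that the optimal policies all have the same type.

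Put $\bar w(x)=\lim_{\varepsilon\downarrow0}\limsup_nw_n(x+\varepsilon)$. We claim that every policy for $Z$ satisfies
\begin{equation}\label{upper}
J(x;\pi)\le\ell(x)+\bar w(x).
\end{equation}
Exit has a non-negative payoff. By exiting early and using Fatou's lemma, we may therefore assume that $\zeta$, the total injection cost and the state before $\zeta$ are bounded. Apply the same controls to $Z^n$ from $x+\varepsilon$, and exit if $|Z^n-Z|$ exceeds $\varepsilon$. With probability tending to one this does not happen by time $\zeta$, and the new state stays in $[X,X+2\varepsilon]$. The dividends and exit payoff are then no smaller, and the other terms change by $O(\varepsilon)$. This proves \eqref{upper}.

It remains to find a threshold policy that earns at least $\ell+\bar w$. If $\gamma=0$, immediate exit does so. Assume $\gamma>0$, so that $b_n>0$ for large $n$. Let $X^n$ be $x+Z^n$ reflected downwards at $b_n$, and let $T_n$ be the first time that $X^n\le s_n$. It\^o's formula gives
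\begin{equation}\label{cycle}
w_n(x)=\E\Big[\int_0^{T_n}e^{-\delta t}c_1^n(X^n_t)\,dt+e^{-\delta T_n}w_n(X^n_{T_n})\Big].
\end{equation}
Recall that $w_n=w_n(0)+\kappa\ell$ on $[0,s_n]$.

\emph{Step 2: the case $b=0$.} Let $T$ be the first time that $Z$ is strictly below its running supremum. By the zero-one law, $T=0$ a.s.\ or $T>0$ a.s. In the first case, starting from $b_n$, we have $T_n\to0$ and $X^n_{T_n}\to0$. Since $w_n\le(w_n(b_n)-K)^+$ on $[0,s_n]$, \eqref{cycle} gives $\gamma\le(\gamma-K)^+$. This is impossible.

So $T>0$, and $Z$ is a subordinator minus a compound Poisson process. By \eqref{id1}, the policy of type (ii) with barrier $0$ earns
\[
\ell(x)+\frac{c_1(0)+B_0(0)}{\delta+\nu^-((0,\infty))}.
\]
Passing to the limit in \eqref{atb} shows that the fraction is at least $\gamma$, as required. From now on $b>0$.

\emph{Step 3: if $s>0$, the $w_n$ are uniformly Lipschitz on $[0,\infty)$.} Let $x\in[s_n,b_n]$ and $0<\varepsilon<s_n/2$. Apply It\^o's formula to $w_n(X^n-\varepsilon)$ and use Lemma \ref{qvi}(i) and (ii). This bounds $w_n(x-\varepsilon)$ from below by the right side of \eqref{cycle} with $X^n-\varepsilon$ in place of $X^n$. Both $c_1^n$ and $-\ell$ decrease, so
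\[
w_n(x)-w_n(x-\varepsilon)\le C\varepsilon+C\,\E\big[e^{-\delta T_n};\,0\le X^n_{T_n}<\varepsilon\big].
\]
By the compensation formula, the expectation is at most $\delta^{-1}\sup_{s_n\le v\le b_n}\nu^-((v-\varepsilon,v])$. This is $O(\varepsilon)$ uniformly for large $n$, because $\nu^-$ has a locally bounded density on $(0,\infty)$. The claim follows. As $w_n(S_n)-w_n(s_n)\ge K$, it also follows that $s>0$ implies $s<S$. In particular, $s<b$ in all remaining cases.

\emph{Step 4: the limit of \eqref{cycle}.} For $x\ge s$, let $X$ be $x+Z$ reflected at $b$, and let $T=\inf\{t:X_t<s\}$. Let $\Gamma=\alpha+\kappa\ell$ on $[0,\infty)$ and $\Gamma=-\ell$ on $(-\infty,0)$. This function is upper semicontinuous. Put
\[
u(x)=\E\Big[\int_0^Te^{-\delta t}c_1(X_t)\,dt+e^{-\delta T}\Gamma(X_T)\Big].
\]
We show that $\bar w\le u$ on $[s,\infty)$.

Let $x>s$, and let $T^\varepsilon$ be the first time that $X\le s+\varepsilon$. By quasi-left-continuity, $T^\varepsilon\uparrow T^0$ as $\varepsilon\downarrow0$. Moreover, on $\{T^0<\infty\}$, either $T^\varepsilon=T^0$ for small $\varepsilon$ or $X$ is continuous at $T^0$.

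We claim that $T^0=T$ a.s. On $\{T^0<T\}$ the process arrives exactly at $s$. It a.s.\ does so without a jump, because $\nu^-$ has no atoms. This is impossible if $Z$ is zero or compound Poisson. For every other L\'evy process, the weak and strict first passage times beyond a fixed non-zero level agree a.s.\ \cite[Lemma 49.6]{Sa}. Apply this to the increments of $Z$ after each rational time. Since $s<b$, there is no reflection near such a continuous arrival, and the claim follows.

Now start $X^n$ from any $x_n\to x$. The reflection map is Lipschitz, so $X^n\to X$ locally uniformly. The preceding facts give $T_n\to T$, and $X^n_{T_n}\to X_T$ on $\{T<\infty\}$. Fatou's lemma in \eqref{cycle}, with the bound $\Xi$, gives $\limsup_n w_n(x_n)\le u(x)$. Hence $\bar w(x)\le u(x)$.

As $x\downarrow s$, the strict passage times decrease to the one from $s$. Right-continuity of paths and Fatou's lemma give $\limsup_{x\downarrow s}u(x)\le u(s)$. Since $\bar w$ is non-decreasing, $\bar w(s)\le u(s)$ too.

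\emph{Step 5: the optimal policy.} Suppose that the approximating policies never inject, or that $s=0$ and $Z$ does not enter $(-\infty,0)$ immediately. In the first case $s=\alpha=0$. In the second, $X_T<0$ a.s.\ on $\{T<\infty\}$, by the strong Markov property. In both cases $\Gamma(X_T)=\ell(X_T)^-$. By \eqref{id1}, the policy of type (ii) with barrier $b$ earns $\ell+u\ge\ell+\bar w$.

Otherwise we have $\bar w\le\Gamma$ on $[0,s]$ and $s<S$. If $s>0$, this follows from Step 3. If $s=0$, then $Z$ enters $(-\infty,0)$ immediately, so $\bar w(0)\le u(0)=\alpha$, whereas $S=0$ would give $\bar w(0)\ge\alpha+K$.

Step 4 with $x_n=S_n$ gives $u(S)\ge\alpha+\kappa\ell(S)+K$. Let $\ell+v$ be the payoff of the policy $(s,S,b)$, and put $\alpha'=v(S)-\kappa\ell(S)-K$. Then $v=\alpha'+\kappa\ell$ on $[0,s]$, and for $x>s$,
\[
v(x)=u(x)+(\alpha'-\alpha)\,\E\big[e^{-\delta T};X_T\ge0\big].
\]
At $x=S$ the last expectation is less than one, which forces $\alpha'\ge\alpha$. Therefore $v\ge\bar w$ on $[0,\infty)$, and the policy is optimal by \eqref{upper}.
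\end{proof}

\subsection*{Necessity}

Let $A>0$. The function $B_A$ is finite on $(0,\infty)$, and $B_A(0)=B_A(0+)$ may be $-\infty$. It is right-continuous and upper semicontinuous. It is bounded above, by \eqref{mom} and $-\ell(x-u)\le u-x$. Also $\sup B_A\ge0$, since $B_A(x)\ge-A\nu^-((x,\infty))$.

\begin{lemma}\label{peaks}
If $N$ is not log-convex, there are $A,\varepsilon>0$ for which the maximisers of $B_A-\varepsilon\ell$ on $[0,\infty)$ do not form an interval.
\end{lemma}

\begin{proof}
Suppose that they always form an interval. Let $y_A$ be the least maximiser of $B_A$, or $\infty$ if there is none. The interval of maximisers is compact and upper hemicontinuous in $\varepsilon$. It shrinks to $0$ as $\varepsilon\to\infty$, and its limit points as $\varepsilon\to0$ are at least $y_A$. By connectedness, each point of $(0,y_A)$ is a maximiser for some $\varepsilon$. Thus
\begin{equation}\label{env}
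B_A\text{ equals its least concave majorant, as a function of }\ell,\text{ on }(0,y_A]\cap\R .
\end{equation}

Let $x>0$ satisfy $\nu^-([x,\infty))>0$. For $A\ge x$ and $x'<x$,
\[
B_A(x')\le\int_{[x,\infty)}(|\ell(-u)|-A)\,\nu^-(du).
\]
For large $A$ this is negative, so $y_A\ge x$. Now $B_A=B_0-A\nu^-((\cdot,\infty))$, and $B_0$ is locally Lipschitz on $(0,\infty)$ with $dB_0/d\ell=-N$. So \eqref{env} shows that $\nu^-$ is absolutely continuous on $(0,x]$, and hence on $(0,\infty)$. With $\psi=-N'$, we have $dB_A/d\ell=A\psi-N$. Letting $A\to\infty$ in \eqref{env} shows that $\psi$ has a non-increasing, right-continuous version.

Fix $x$ with $N(x)>0$, so that $\psi(x)>0$. For $v<y$ we have $N(v)\le y\psi(v)+N(y)$. Hence $A:=\sup_{(0,x]}N/\psi$ is finite, and $N/\psi\to0$ at the origin if $\psi(0+)=\infty$.

Suppose that $a:=A\psi(x)-N(x)>0$. Then $B_A$ is non-decreasing on $[0,x]$ and strictly increasing just after $x$, so $y_A>x$. By \eqref{env}, $A\psi-N\ge a$ on $(0,x]$. That is, $N/\psi\le A-a/\psi$ there. Whether $\psi(0+)$ is finite or infinite, this contradicts the definition of $A$.

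So the supremum is attained at $x$, and $N/\psi$ is non-decreasing on $\{N>0\}$. Thus $\log N$ is convex there. Since $N$ is continuous and $\psi/N$ is non-increasing, $N$ cannot fall from positive values to zero at a finite point. Hence $N$ is log-convex.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
Suppose that $N$ is not log-convex, and take $A,\varepsilon$ from Lemma \ref{peaks}. Choose $a$ so that $H=B_A-\varepsilon\ell+a$ has maximum $0$. There are $x_1<x_2<x_3$ with $H(x_1)=H(x_3)=0>H(x_2)$. Choose $r,q>0$ such that $[x_2-r,x_2+r]\subset(x_1,x_3)$ and
\[
H\le-4q\ \text{ on }[x_2-r,x_2+r],\qquad \tfrac\varepsilon2\big(\ell(x_3)-\ell(x_2+r)\big)>q .
\]
Move $x_1$ and $x_3$ slightly to the right, preserving these properties. By right-continuity, we may then assume that $H\ge-q/4$ on compact neighbourhoods $O_1,O_3\subset(0,\infty)$ of them.

For large $\delta$, let $K=q/\delta$ and $k=1+\varepsilon/(2\delta)$. Let $f$ be the affine function for which $c_k=\delta kA+k(a-\varepsilon\ell)$. Its slope is $k(\delta-\beta m-\varepsilon)$, so the data are admissible for large $\delta$. Put $e(x;\pi)=\delta[J(x;\pi)-k(\ell(x)+A)]$. By \eqref{id2},
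\begin{align*}
e(x;\pi)=\E\Big[&k\int_0^\zeta\delta e^{-\delta t}H(X_t)\,dt-\frac\varepsilon2\int_{[0,\zeta)} e^{-\delta t}d\D_t\\
&-q\sum_je^{-\delta\tau_j}-\delta e^{-\delta\zeta}(kA+\kappa\ell(X_\zeta))1_{\{X_\zeta\ge0\}}\Big].
\end{align*}
All four terms are non-positive.

From $x_i$, $i\in\{1,3\}$, consider the policy that returns the state to $x_i$ whenever it leaves $O_i$ without ruin. The first term is at least $-kq/4$ and the last is zero. If $T>0$ is the first exit time from $O_i$, then $\E[e^{-\delta T}(1+\ell(\hat X_T)^+)]\to0$ as $\delta\to\infty$, by \eqref{mom} and dominated convergence. Summing a geometric series over the cycles shows that the middle terms tend to zero. So for large $\delta$ the investor can secure $e\ge-q/2$ from $x_1$ and from $x_3$. From $x_2$ the investor can secure $e\ge-3q/2$, by injecting up to $x_3$.

Suppose that one threshold policy is optimal from all three points. It is not immediate exit, which gives $e\le-\delta A$. It does not inject at $x_1$, since that gives $e\le-q$. So it injects nowhere above $x_1$. Its barrier exceeds $x_2+r$, since otherwise the initial payout from $x_3$ gives $e<-q$. From $x_2$ it therefore takes no action before the time $T'>0$ at which $|Z|$ first exceeds $r$. This gives $e\le-4q(1-\E e^{-\delta T'})<-2q$ for large $\delta$, a contradiction.
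\end{proof}

\section{Examples}\label{s8}

\begin{example}
If $\nu^-$ has a completely monotone density, then $N$ is completely monotone for every $\beta\ge0$, and hence log-convex. Subject to \eqref{mom}, Theorem \ref{main} therefore gives an optimal threshold policy in the Kou, hyperexponential, variance gamma, CGMY and normal inverse Gaussian models. The conclusion persists if their upward jumps are replaced by any others satisfying \eqref{mom}.

Theorem \ref{game} covers Kou's model when the drift, the jump intensities and the mean jump sizes are known only to lie in compact intervals, positive for the last two. Take the model with the heaviest tails as the reference, and require \eqref{mom} and \eqref{carry} throughout the family.
\end{example}

\begin{example}
A positive log-convex function decays at most exponentially. So the criterion fails for Merton's Gaussian jumps, and for any non-zero loss distribution with bounded support. In each such model there are admissible data, with affine profit, for which no threshold policy is optimal from all states.
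\end{example}

\begin{example}
Injection at strictly positive liquidity does occur. Let $\beta=0$ and $k=1$, and let $-Z$ be compound Poisson with rate $a$ and standard exponential jumps. Fix $x_*>0$, and put $A=1+\delta e^{x_*}/a$ and $f\equiv a+\delta(A+x_*+1)$. The running term in \eqref{id2} is
\[
H(x)=\delta\,(1+x_*-x-e^{x_*-x}),
\]
which is negative except at $x_*$. From $x_*$, restoring the level $x_*$ after every non-fatal loss gives $J-x_*-A\ge-aK/\delta$. Immediate exit gives $-A$.

A policy of type (ii), or of type (iii) with $s=0$, a.s.\ never injects. Put $y=b\wedge x_*$. Keeping only the first two holding periods in \eqref{id2}, such a policy satisfies
\[
J-x_*-A\le\frac{H(y)}{a+\delta}+\frac{a}{(a+\delta)^2}\int_0^yH(y-u)e^{-u}du .
\]
The right side is continuous and negative on $[0,x_*]$, and does not depend on $K$. So for small $K$, the optimal policy of Theorem \ref{main} has $s>0$.
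\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{qvi}]
We use penalisation, as in \cite{BL}. Choose $R$ with $c_{1,\theta}(R)+\int|\ell|\,d\nu_\theta<0$ for all $\theta$. Extend each $w\in C^1([0,R])$ by $-\ell$ on $(-\infty,0)$ and by $w(R)$ on $(R,\infty)$. For $n\ge1$ put
\[
F_nw=\Hh_1w+\delta w+n(w')^-+n(\M w-w)^+-n(w-g)^+ .
\]
The last term is absent if $G\equiv\infty$. As $\nu^-$ has no atoms, $F_n$ maps $C^1([0,R])$ into $C([0,R])$, and it is Lipschitz. For $t\in[0,1]$ consider
\begin{equation}\label{pen}
\tfrac12\sigma^2w''-\delta w+tF_nw=0,\qquad w(0)=t(\M w(0))^+,\qquad w'(R)=0 .
\end{equation}
Inverting the linear part turns this into $w=t\,\mathcal Tw$, with $\mathcal T$ continuous and compact on $C^1([0,R])$. All extrema below are taken over $[0,R]$.

A positive maximum of a solution is not at $0$, because $\M w\le\max w-K$. At such a maximum, $w'=0$, $w''\le0$ and $\M w<w$. Hence
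\[
\delta w\le\max_\theta\Big(c_{1,\theta}(0)^++\int|\ell|\,d\nu_\theta\Big).
\]
A negative minimum is not at $0$ either. There $w'=0$, $w''\ge0$, $w<g$ and $I_\theta w\ge0$, so $\delta w\ge-\max_{\Theta\times[0,R]}|c_{1,\theta}|$. Thus $|w|$ is bounded independently of $t$ and $n$. For fixed $n$, Gronwall's inequality from $w'(R)=0$ bounds $w'$. Schaefer's fixed point theorem gives a $C^2$ solution for $t=1$.

We now bound the three penalties. The constants $C$ do not depend on $n$, and $|\Hh_1w|\le C(1+|w'|)$.

First, let $w-g$ have a positive maximum $a$ at $x$. Since $g'\le\kappa\ell'$, we have $\M w\le g+a-K$. So $x\ne0$ and $\M w(x)<w(x)$. Also $w'(x)=g'(x)\ge0$ and $w''(x)\le g''(x)$. This holds at $x=R$ as well, where maximality forces $g'(R)=0$. The equation gives $na\le C$.

Second, let $\M w-w$ have a positive maximum at $x$. Then $x\ne0$, and $\M w(x)$ is attained at a point of $(x,R]$. So $w-\kappa\ell$ has a local minimum at $x$, which gives $w'(x)=\kappa\ell'(x)$ and $w''(x)\ge0$. The equation and the first bound give $n(\M w-w)^+\le C$.

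Third, we now have $\frac12\sigma^2w''\le C(1+|w'|)-n(w')^-$. If $n>2C$, then $w''<0$ wherever $w'<-2C/n$. From such a point $w'$ could not return to $0$ at $R$. Hence $n(w')^-\le2C$.

It follows that $|w''|\le C(1+|w'|)$, so the solutions are bounded in $C^2([0,R])$. Take a subsequence converging in $C^1$, with second derivatives converging weakly-$*$. The penalty bounds and the boundary condition give (i), and hence $w\ge0$. On compact subsets of $\{w<g\}$ the last penalty in $F_n$ eventually vanishes, which gives (ii) on $(0,R)$. On compact subsets of $\{w'>0,\ w>\M w\}$ the other two eventually vanish, which gives (iii).

On $[R,\infty)$ we have $w'=0$, $\M w=w-K$ and $w\le g$. There also $\Hh_1w\le\max_\theta(c_{1,\theta}(R)+\int|\ell|\,d\nu_\theta)<0$. So (i)--(iii) hold on all of $[0,\infty)$.
\end{proof}

\end{document}
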